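\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Localized eigenstates without a spectral gap]{The cost of detecting localized eigenstates\\ without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many matrix-vector products are needed to locate all localized eigenvectors of a real $n\times n$ matrix $A$ with $\|A\|\le 1$. Localization refers to a known, regularly decaying profile with ordered values $\sigma_1\ge\sigma_2\ge\dots$. The answer is governed by
$$ m_*=\min\{m:\ \sigma_1\sigma_2\cdots\sigma_m\le 1/n\}.$$
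As $m_*\to\infty$, a landscape function computed from $(1+o(1))m_*$ random products with $A^\top$ marks the center and eigenvalue of every localized eigenvector with real eigenvalue. With high probability, every point that it marks carries a localized approximate eigenvector of any fixed accuracy. No spectral gap is assumed. Even for symmetric matrices, the leading constant is optimal among methods that choose their vectors in advance, and adaptive methods save at most a constant factor. For exponential decay with length $\xi$ in one dimension, $m_*\sim2\sqrt{\xi\log n}$. On a $d$-dimensional torus, for large $n$ and accuracy $n^{-100}\le\eps\le1/5$, the optimal number of products has order $(\xi\log n)^{d/(d+1)}+(\xi\log(1/\eps))^d$.
\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
Disordered operators often have eigenvectors that live on a few sites \cite{anderson}, and one would like to find them without diagonalizing. Lu and Steinerberger \cite{LS} read off their positions from $f_\alpha(k)=\log\|A^\alpha e_k\|$, or from a version of this function computed with a few random vectors. Their method uses only matrix-vector products, so it applies to dense matrices with a fast multiplication, such as pseudospectral discretizations of nonlocal operators. Their theorem assumes that all eigenvectors above a spectral gap are localized, and for a small relative gap it needs $\alpha\gtrsim(\log n)/\mathrm{gap}$. Without localization, a dependence on the gap is unavoidable: for large $n$, computing $r$ leading eigenvectors takes $\gtrsim r(\log n)/\sqrt{\mathrm{gap}}$ products \cite{SAR}. This leaves open how much localization actually helps.

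We answer this question for the problem of locating all eigenvectors with a prescribed decay, where approximate eigenvectors with the same decay may also be reported. The required number of products does not depend on any gap, on the number of localized eigenvectors, or on where their eigenvalues lie. At fixed accuracy it is $o(\log n)$. We determine it asymptotically for nonadaptive methods, and up to an absolute constant for all methods.

Other approaches use more structure or more access to the operator. The landscape of Filoche and Mayboroda \cite{FM} and the method of \cite{AP} treat the bottom of the spectrum of elliptic operators. Ovall and Reid \cite{OR} find eigenvectors localized in a given region by solving a modified eigenvalue problem. Recent fast eigensolvers exploit localization for banded matrices \cite{HNP}, and for sparse matrices when a good starting vector is known \cite{HMWW}.

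\subsection{Main idea}
Fix weights $w(j,k)>0$ for $j\ne k$, for instance $w(j,k)=e^{-|j-k|/\xi}$. We say that $v\in\R^n$ is \emph{localized at $k$} if
$$ v(k)=1\qquad\text{and}\qquad \|v\|_k^2:=\sum_{j\ne k}\frac{v(j)^2}{w(j,k)^2}\le1 .$$
Let $\sigma_1\ge\sigma_2\ge\dots$ be the weights seen from one site, in decreasing order. Norms without a subscript are Euclidean or operator norms.

If $A\phi=\lambda\phi$, then the entries of $\phi$ are the coefficients of a linear relation among the columns of $A-\lambda$. If $\phi$ is localized at $k$, the relation expresses column $k$ through its neighbors, with small coefficients. It survives when all columns are projected to a space of low dimension, so we look for it there.

\begin{definition}
Let $R$ be an $n\times m$ matrix with independent $N(0,1/m)$ entries, where $2\le m\le n$, and let $\rho=\sigma_{m-1}$. For a site $k$ and $\lambda\in[-1,1]$ put
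$$ y_j=R^\top(A-\lambda)e_j\in\R^m,\qquad \Sigma_k=\rho^2I+\sum_{j\ne k}w(j,k)^2\,y_jy_j^\top,$$
and define the landscape
$$ g_R(k,\lambda)=-\tfrac12\log\langle y_k,\Sigma_k^{-1}y_k\rangle\in(-\infty,\infty].$$
\end{definition}

The $m$ products $A^\top R$ determine $g_R$ at all sites and all energies. The formula for ridge regression, in the variables $v(j)/w(j,k)$, gives
\begin{equation}\label{eq:var}
e^{-2g_R(k,\lambda)}=\min_{v(k)=1}\Big(\|v\|_k^2+\rho^{-2}\|R^\top(A-\lambda)v\|^2\Big),
\end{equation}
with minimizer
\begin{equation}\label{eq:min}
v(j)=-w(j,k)^2\langle y_j,\Sigma_k^{-1}y_k\rangle\qquad(j\ne k).
\end{equation}
Hence an eigenvector localized at $k$ with eigenvalue $\lambda$ forces $g_R(k,\lambda)\ge0$, for every $R$. The only issue is whether there are false peaks. Heuristically, one occurs when $y_k$ falls by accident into an ellipsoid with semi-axes close to $\sigma_1,\dots,\sigma_m$. This should have probability about $\sigma_1\cdots\sigma_m$, and it must be avoided at $n$ sites. We therefore define
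$$ m_*=\min\{m:\ \sigma_1\cdots\sigma_m\le1/n\}.$$

\textit{Example.} Place $n$ sites on a circle and let $w(j,k)=e^{-|j-k|/\xi}$. For $r<n/2$, the product of the $2r$ largest weights is $e^{-r(r+1)/\xi}$. Thus $m_*\sim2\sqrt{\xi\log n}$.

\section{Statement of Main Results}

We make three assumptions, of which only the last concerns the matrix.
\begin{enumerate}
\item The weights are symmetric. For every $k$, the numbers $w(j,k)$, $j\neq k$, have the same nonincreasing rearrangement $\sigma_1\ge\dots\ge\sigma_{n-1}$.
\item For some $\kappa\ge1$ we have $\sigma_1\le\kappa$ and
$$\sum_{i>s}\sigma_i^2\le\kappa^2s\,\sigma_s^2\qquad\text{for all }s\ge1.$$
\item $A$ is a real matrix with $\|A\|\le1$.
\end{enumerate}
Assumption (1) holds for any function of the distance on a vertex-transitive graph. On a $d$-dimensional torus, (2) covers exponential decay and powers $|j-k|^{-a}$ with $a>d/2$; see Section~\ref{sec:ex}. For $\eps\ge0$ let
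$$\Lambda_\eps(A)=\big\{(k,\lambda):\ |\lambda|\le1,\ \|(A-\lambda)v\|\le\eps\text{ for some $v$ localized at $k$}\big\},$$
and let $S_\eps(A)$ be the set of sites $k$ that occur in $\Lambda_\eps(A)$. Thus $\Lambda_0(A)$ lists the centers and eigenvalues of the localized eigenvectors with real eigenvalue.

\begin{definition}
A randomized algorithm \emph{detects localization with accuracy $\eps$} if, for every symmetric $A$ with $\|A\|\le1$, it returns with probability at least $2/3$ a set $S$ such that
$$S_0(A)\subset S\subset S_\eps(A).$$
It knows the weights, sees $A$ only through exact products $x\mapsto Ax$, and may compute without limit between products. It is \emph{nonadaptive} if it chooses all vectors $x$ before seeing any answer.
\end{definition}

This task asks for neither eigenvalues nor eigenvectors, which makes the lower bounds below stronger.

\begin{thm}\label{thm:main}
Assume (1) and (2), and let $0<\eps\le1/5$ and $0<\delta<1$. If $n$ and $m_*$ are sufficiently large in terms of $\kappa,\eps,\delta$, then the following hold.
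\begin{itemize}
\item[(i)] Let $m=\lceil(1+\delta)m_*\rceil$. For every $A$ satisfying (3), symmetric or not,
\begin{equation}\label{eq:sandwich}
\Lambda_0(A)\subset\{g_R\ge0\}\subset\Lambda_\eps(A)
\end{equation}
with probability at least $1-n^{-\delta/3}$. On the same event, at every point with $g_R(k,\lambda)\ge0$, the vector \eqref{eq:min} is localized at $k$ and $\|(A-\lambda)v\|\le\eps$.
\item[(ii)] No nonadaptive algorithm detects localization with accuracy $\eps$ using at most $(1-\delta)m_*$ products.
\item[(iii)] No algorithm, adaptive or not, does so using at most $m_*/1000$ products.
\end{itemize}
\end{thm}

For exponential decay we also find the optimal dependence on the accuracy. Here $|j-k|$ is the Euclidean distance on the torus.

\begin{thm}\label{thm:exp}
Let the $n$ sites form a $d$-dimensional discrete torus with equal sides, and let $w(j,k)=\kappa_0e^{-|j-k|/\xi}$ with $\kappa_0\ge1$. Suppose that $n\ge n_0(d,\xi,\kappa_0)$ and $n^{-100}\le\eps\le1/5$. Then the least number of products with which an adaptive algorithm detects localization with accuracy $\eps$ is
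$$ (\xi\log n)^{d/(d+1)}+\big(\xi\log(1/\eps)\big)^d,$$
up to factors depending only on $d$. For some $m$ of this order, the conclusions of Theorem~\ref{thm:main}(i) hold with probability at least $1-3/n$.
\end{thm}

Some comments on these statements follow.
\begin{itemize}
\item The localized eigenvectors may be numerous, their eigenvalues may be degenerate, and they may lie among delocalized ones in the interior of the spectrum. One batch of products detects all of them.
\item A gap is needed only to pass from approximate to true eigenvectors. Let $A$ be symmetric, and let $\phi$ be an eigenvector localized at $k$ whose eigenvalue $\mu$ is simple and at distance $\mathrm{gap}>2\eps$ from the others. On the event in (i), every marked energy is within $\eps$ of the spectrum, since $\|v\|\ge1$. So the marked interval at $k$ that contains $\mu$ lies in $[\mu-\eps,\mu+\eps]$. At each of its points, the spectral theorem shows that \eqref{eq:min} is within $2\eps/\mathrm{gap}$ of a multiple of $\phi$. In the range of Theorem~\ref{thm:exp}, the gap thus enters the cost only through its logarithm.
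\item The lower bounds are worst-case statements, and their proofs use dense matrices. We do not determine the best constant for adaptive algorithms, which lies between $1/1000$ and $1$.
\end{itemize}

Several ingredients come from earlier work. Without $R$, the minimum \eqref{eq:var} is a relative of the quadratic pseudospectrum of Cerjan, Loring and Vides \cite{CLV}. Sketched eigenvalue residuals are used in \cite{NT}, and local regression on a Gaussian sketch is used for sparse matrix approximation in \cite{Amsel,MR}. A standard subspace embedding \cite{Sarlos} would give (i) with $O(\log n)$ products. The sharp value requires a large deviation estimate for random sections of ellipsoids, whose typical size is studied in \cite{HKNPU}. The two lemmas in the Appendix adapt arguments of \cite{BHSW} and \cite{SAR}.

The main work is (iii), where we build two obstacles into one matrix. First, many sites carry a very good approximate eigenvector, and a rank test is needed to tell it from an exact one. An algorithm with few products must therefore report most of these sites. Second, a few hidden pairs of distant sites are coupled, which destroys localization at both ends. Among the reported sites there are many pairs on which all queries nearly agree, and a coupling between such sites is invisible. We show that some coupled site is then reported.

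\section{A Fast Randomized Algorithm}

Both upper bounds come from the following estimate, which holds for all $n$.

\begin{prop}
Assume (1)--(3), and let $2\le m\le n$ and $0<\eps\le1$. There is a constant $C=C(\kappa)$ such that, outside an event of probability at most
\begin{equation}\label{eq:fail}
\frac2n+n\,\sigma_1\cdots\sigma_{m-1}\left(\frac C\eps\sqrt{1+\frac{\log n}m}\right)^m,
\end{equation}
the following holds for all $k$, all $\lambda\in[-1,1]$ and all $v$ localized at $k$:
$$\|R^\top(A-\lambda)v\|\le\rho\quad\Longrightarrow\quad\|(A-\lambda)v\|\le\eps.$$
\end{prop}

If $g_R(k,\lambda)\ge0$, then by \eqref{eq:var} the minimizer is localized at $k$ and satisfies the premise. So the conclusions of Theorem~\ref{thm:main}(i) hold outside this event.

Little work remains once $A^\top R$ is known. The matrix $\Sigma_k$ is a quadratic polynomial in $\lambda$. For translation-invariant weights on a torus its coefficients are convolutions, and the fast Fourier transform gives them for all $k$ in $O(m^2n\log n)$ operations. No search over energies is needed, because the matrix determinant lemma gives
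$$ g_R(k,\lambda)\ge0\quad\Longleftrightarrow\quad\det\big(\Sigma_k-y_ky_k^\top\big)\ge0 .$$
This determinant is a polynomial of degree at most $2m$ in $\lambda$. The marked energies at each site therefore form finitely many intervals, found from one quadratic eigenvalue problem of size $m$. These counts refer to exact arithmetic.

\section{Examples}\label{sec:ex}

On the $d$-dimensional torus, let $r_i$ be the distance from a site to its $i$-th nearest neighbor. Then $c_di^{1/d}\le r_i\le C_di^{1/d}$. Moreover $r_i\sim(i/\omega_d)^{1/d}$ for $1\ll i\ll n$, where $\omega_d$ is the volume of the unit ball.

\subsection{Exponential decay}
This is the decay typical of localized states of Schr\"odinger operators. For $w=\kappa_0e^{-|j-k|/\xi}$, summing over shells gives $\sum_{i>s}\sigma_i^2\le C(d,\xi)r_s^d\sigma_s^2$, so (2) holds. Since $\sum_{i\le m}r_i\sim\frac d{d+1}\omega_d^{-1/d}m^{1+1/d}$,
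\begin{equation}\label{eq:mexp}
m_*\sim\omega_d^{1/(d+1)}\Big(\frac{d+1}d\,\xi\log n\Big)^{d/(d+1)}\qquad(n\to\infty).
\end{equation}
The eigenvectors considered in \cite{LS} have half their mass on an interval of bounded length and decay at rate $\beta$ away from it. Divided by their largest entry on that interval, they are localized in our sense for any $\xi>1/\beta$ and a suitable $\kappa_0$. For fixed length, rate and accuracy, $O(\sqrt{\log n})$ products therefore detect all of them, with no assumption on the spectrum.

\subsection{Polynomial decay}
For nonlocal operators one expects slower decay. Let $w=\kappa_0|j-k|^{-a}$ with $a>d/2$. Then $\sigma_i\asymp i^{-a/d}$, so (2) holds and
$$ m_*\sim\frac da\,\frac{\log n}{\log\log n}.$$
For large $\kappa_0$ this profile covers vectors with $v(k)=1$ and $|v(j)|\lesssim|j-k|^{-p}$, provided that $p>a+d/2$. For instance, an eigenvector in the plane that decays like the kernel $|x|^{-7/2}$ of $(-\Delta)^{3/4}$ is covered by any $1<a<5/2$.

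\section{Proofs}

Constants $c,C>0$ depend only on $\kappa$. In the proof of Theorem~\ref{thm:main}, $o(1)$ refers to $n,m_*\to\infty$ with $\kappa,\eps,\delta$ fixed, and ``with high probability'' means with probability $1-o(1)$. We use the following standard facts \cite{DS,Edelman,Vershynin} about a $p\times q$ matrix $G$ with independent $N(0,1)$ entries, a fixed matrix $B$, a fixed vector $u\ne0$ and $t>0$:
\begin{align}
\PP\big(\|GB\|>(\sqrt p+t)\|B\|+\|B\|_F\big)&\le e^{-t^2/2},\label{G1}\\
\PP\big(\|Gu\|\le t\sqrt p\,\|u\|\big)&\le(\sqrt e\,t)^p,\label{G2}\\
\PP\big(s_{\min}(G)<\sqrt p-\sqrt q-t\big)&\le e^{-t^2/2}\qquad(p\ge q),\label{G3}\\
\PP\big(s_{\min}(G)\le t/\sqrt p\big)&\le Ct\qquad\qquad(p=q).\label{G4}
\end{align}

\subsection{Two facts about the weights}

\begin{lemma}\label{lem:profile}
For large $n$ and $m_*$:
\begin{itemize}
\item[(a)] $\sigma_s\le C/\sqrt s$ for all $s$, and $m_*\le3\log n/\log\log n$;
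\item[(b)] $\sigma_{m_*}\le n^{-1/m_*}$, and $\sigma_1\cdots\sigma_m\ge n^{-m/(m_*-1)}$ for $m<m_*$;
\item[(c)] $\sigma_b\ge n^{-3/m_*}$ for $b=\lfloor m_*/2\rfloor$.
\end{itemize}
\end{lemma}

\begin{proof}
Assumption (2) with $s=1$ gives $\sum_i\sigma_i^2\le2\kappa^4$. Hence $\sigma_s\le C/\sqrt s$ and $\sigma_1\cdots\sigma_m\le(C/\sqrt m)^m$, which proves (a). The geometric mean of $\sigma_1,\dots,\sigma_m$ is at least $\sigma_m$ and is nonincreasing in $m$, which proves (b). Finally,
$$1/n<\sigma_1\cdots\sigma_{m_*-1}\le\kappa^b\sigma_b^{m_*-b}\le\kappa^b\sigma_b^{m_*/2},$$
and $\kappa^b=n^{o(1)}$ by (a).
\end{proof}

Given $b\ge2$, let the \emph{block} $B_k$ consist of $k$ and of $b-1$ sites $j_1,\dots,j_{b-1}$ with $w(j_i,k)=\sigma_i$. A vector localized at $k$ has norm at most $2\kappa$, and its part outside $B_k$ has norm at most $\sigma_b$.

\begin{lemma}\label{lem:pack}
There is a set $\cK$ of $K=\lfloor n/(2\kappa^2b^2)\rfloor$ sites whose blocks are disjoint.
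\end{lemma}

\begin{proof}
By (2), at most $(1+\kappa^2)(b-1)$ indices $i$ satisfy $\sigma_i\ge\sigma_{b-1}$. By symmetry of the weights, each site then belongs to at most $2\kappa^2b$ blocks. So each block meets at most $2\kappa^2b^2$ blocks, and we can choose $\cK$ greedily.
\end{proof}

We call the elements of $\cK$ \emph{centers}, and we write $U$ for the union of their blocks and $N=|U|=Kb$. If $b\to\infty$ and $b\le m_*$, then $K=n^{1-o(1)}$, $N=o(n)$ and $\sigma_b=o(1)$.

\subsection{The upper bound}

\begin{proof}[Proof of the Proposition]
We may assume $\rho\le\eps/(12\kappa)$, since otherwise \eqref{eq:fail} exceeds $1$ for $C\ge12\kappa$. Put $\ell=\sqrt{1+(\log n)/m}$. Fix $k$ and take $b=m$ in the definition of $B_k$. Let $E$ be the diagonal matrix with entries $\rho$ on $B_k$ and $w(j,k)$ at the other sites $j$. Then $\|E\|=\rho$, and $\|E\|_F^2\le2\kappa^2m\rho^2$ by (2). By \eqref{G1} with $t=2\sqrt{\log n}$, outside an event of probability $2/n^2$,
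\begin{equation}\label{eq:tail}
\|R^\top E\|+\|R^\top AE\|\le C\ell\rho .
\end{equation}

The ellipsoid in $\R^{B_k\setminus\{k\}}$ with semi-axes $\sigma_1,\dots,\sigma_{m-1}$ contains the ball of radius $\rho$. Comparing volumes, a maximal $\rho$-separated subset of it has at most $\prod_{i<m}(3\sigma_i/\rho)$ points. Also $[-1,1]$ has a $\rho$-net with at most $3/\rho$ points. Every $v$ localized at $k$ can be written as $v=v_0+Ez$, where $v_0-e_k$ lies in the first net and $\|z\|\le\sqrt2$. Given $\lambda$, choose $\lambda_0$ in the second net with $|\lambda-\lambda_0|\le\rho$, and put $u=(A-\lambda_0)v_0$. Since $Ev_0=\rho v_0$,
$$(A-\lambda)v-u=AEz+Ez',\qquad z'=-\lambda z+\frac{\lambda_0-\lambda}\rho v_0,\qquad\|z'\|\le4\kappa.$$
If $(v,\lambda)$ violates the implication and \eqref{eq:tail} holds, it follows that
$$\|u\|\ge\eps-6\kappa\rho\ge\eps/2\qquad\text{and}\qquad\|R^\top u\|\le C\ell\rho.$$
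The possible vectors $u$ do not depend on $R$. By \eqref{G2}, the probability that one of them satisfies both inequalities is at most
$$\frac3\rho\prod_{i<m}\frac{3\sigma_i}\rho\cdot\Big(\frac{C\ell\rho}\eps\Big)^m=\sigma_1\cdots\sigma_{m-1}\Big(\frac{3C\ell}\eps\Big)^m .$$
Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $m-1-m_*\ge\delta m_*/2$, so Lemma~\ref{lem:profile}(b) gives $n\sigma_1\cdots\sigma_{m-1}\le n^{-\delta/2}$. Since $m=o(\log n)$, the last factor in \eqref{eq:fail} is $n^{o(1)}$.
\end{proof}

\subsection{Nonadaptive algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m=\lfloor(1-\delta)m_*\rfloor$. Apply Lemma~\ref{lem:pack} with $b=m+1$, and let $F$ be the complement of $U$.

\smallskip
\emph{The matrix.} Choose independently a uniform center $k$, a standard Gaussian vector $z\in\R^m$, and a standard Gaussian matrix $G$ with rows indexed by $F$ and columns by $U$. With $B_k=\{k,j_1,\dots,j_m\}$ and $\theta=1/(2\kappa\sqrt m)$, put
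$$\psi=\theta\sum_{i=1}^m\sigma_iz_ie_{j_i},\qquad\phi=e_k+\psi,\qquad L=I-\phi e_k^\top\ \text{ on }\R^U,$$
$$A=\frac1{2\sqrt n}\begin{pmatrix}0&(GL)^\top\\ GL&0\end{pmatrix}\ \text{ on }\R^U\oplus\R^F.$$
With high probability $\|z\|^2\le4m$. Then $\|\phi\|_k\le1/\kappa$, $\|\psi\|\le1$ and $\|L\|^2=1+\|\psi\|^2\le2$. By \eqref{G1} and \eqref{G3}, with high probability all singular values of $G$ are $(1+o(1))\sqrt n$. On these events $\|A\|\le1$, and $k\in S_0(A)$ because $L\phi=0$.

Let $v$ be localized at another center $l$, and let $v'$ be its restriction to $B_l$. The $F$-component of $(A-\lambda)v'$ is $Gv'/(2\sqrt n)$. Therefore
$$\|(A-\lambda)v\|\ge\tfrac12-o(1)-2\sigma_b>\eps\qquad(|\lambda|\le1),$$
and $l\notin S_\eps(A)$. A correct algorithm thus identifies $k$ with probability at least $2/3-o(1)$. We show that every deterministic nonadaptive algorithm, and hence every randomized one, does so with probability $o(1)$.

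\smallskip
\emph{The data.} Choose matrices $X_F$ and $X_U$ with $m$ orthonormal columns whose spans contain the $F$-parts and the $U$-parts of the queries. The answers are determined by $X_F^\top GL$ and $GLX_U$. By rotation invariance of $G$, we may assume that $X_F^\top GL$ consists of the first $m$ rows of $GL$. Call this matrix $Y$.

Given $k$ and $z$, the other rows of $GLX_U$ are independent of $Y$ and of each other, and are centered Gaussians with covariance $X_U^\top L^\top LX_U$. If $\|z\|^2\le4m$, then $L^\top L-I$ has norm at most $1$, and it is supported on $B_k\times B_k$. The covariance then differs from $I$, in Frobenius norm, by at most the squared norm $t_k$ of the rows of $X_U$ in $B_k$. By Pinsker's inequality, replacing these other rows by standard Gaussians changes the law by at most $C\sqrt n\,t_k$ in total variation. Since $\sum_kt_k=m$, the average over $k$ is $Cm\sqrt n/K=o(1)$. We may therefore assume that the algorithm sees only $Y$ and independent noise.

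\smallskip
\emph{The likelihood ratio.} Let $P_k$ be the law of $Y$ given $k$, and let $P_0$ be the law of a standard Gaussian matrix. Under $P_k$ the columns $Y_j$, $j\ne k$, are independent standard Gaussians. Given these columns,
$$Y_k\sim N(0,\Sigma),\qquad\Sigma=\theta^2\sum_{i=1}^m\sigma_i^2\,Y_{j_i}Y_{j_i}^\top.$$
If $Y'$ is the square matrix with columns $Y_{j_1},\dots,Y_{j_m}$, then
$$\frac{dP_k}{dP_0}\le\frac{e^{\|Y_k\|^2/2}}{\sqrt{\det\Sigma}}=\frac{e^{\|Y_k\|^2/2}}{\theta^m\,\sigma_1\cdots\sigma_m\,|\det Y'|}.$$
With high probability $\|Y_k\|\le\|Y'\|\|\psi\|\le3\sqrt m$. Also $|\det Y'|$ is a product of independent variables $\chi_1,\dots,\chi_m$, and $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$. So Markov's inequality gives $|\det Y'|\ge(c\sqrt m)^m$ with high probability. By Lemma~\ref{lem:profile}, with $P_k$-probability $1-o(1)$ the ratio is at most
$$\Theta=\frac{C^m}{\sigma_1\cdots\sigma_m}\le n^{1-\delta+o(1)}.$$
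For any estimator $\hat k$ we conclude that
$$\frac1K\sum_kP_k(\hat k=k)\le o(1)+\frac\Theta K\sum_kP_0(\hat k=k)\le o(1)+\frac\Theta K=o(1).$$
This is the required bound.
\end{proof}

\subsection{Adaptive algorithms}
We need two lemmas, which are proved in the Appendix. The \emph{transcript} of an algorithm is the list of its queries and their answers. Write $\mathcal W_p$ for the law of $G^\top G$, where $G$ is a standard Gaussian $p\times b$ matrix. A sample of $\mathcal W_b$ is almost surely invertible. The kernel of a sample of $\mathcal W_{b-1}$ is a uniformly random line.

\begin{lemma}\label{lem:wishart}
For an adaptive algorithm that makes $t\le b-2$ products, the laws of the transcript under $\mathcal W_b$ and $\mathcal W_{b-1}$ have total variation distance at most $\frac12\sqrt{t/(b-t-1)}$.
\end{lemma}

Let $W$ be a symmetric $N\times N$ matrix with density proportional to $e^{-N\|W\|_F^2/4}$. Then $\|W\|\le3$ with probability tending to $1$ as $N\to\infty$ \cite{DS}.

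\begin{lemma}\label{lem:goe}
Fix symmetric matrices $B$ and $M$. Let a deterministic adaptive algorithm multiply a matrix $Z$ by the orthonormal columns of $V=(v_1,\dots,v_T)$, and put
$$\Pi M=M-(I-VV^\top)M(I-VV^\top).$$
The law of the transcript for $Z=B+M+W$ has density
$$\exp\Big(\frac N2\langle\Pi M,Z-B\rangle-\frac N4\|\Pi M\|_F^2\Big)$$
with respect to its law for $Z=B+W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose that an algorithm detects localization with $T=\lfloor m_*/1000\rfloor$ products. Apply Lemma~\ref{lem:pack} with $b=\lfloor m_*/2\rfloor$, so that $T\le b/499$, and put
$$\eta=\sigma_b/b,\qquad\gamma=(\log n)^{-3},\qquad q=K^{-7/4}.$$
Let $D$ be the diagonal matrix on $\R^U$ with entry $\eta$ at the centers and $1$ elsewhere. Choose independently the matrix $W$ above, matrices $H_k\sim\mathcal W_b$ acting on the blocks, and a set $\cM$ of unordered pairs of centers that contains each pair independently with probability $q$. With $H=\bigoplus_kH_k$, define
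\begin{equation}\label{eq:hard}
A=\gamma\,DHWHD+\frac14\sum_{\{k,l\}\in\cM}(e_k-e_l)(e_k-e_l)^\top
\end{equation}
on $\R^U$, and extend it by zero.

With high probability $\|H\|\le16\log n$, by \eqref{G1}, and the first term has norm $o(1)$. The pairs in $\cM$ are disjoint except with probability $K^3q^2=o(1)$. So $\|A\|\le1$ with high probability. This remains true if one $H_k$ is drawn from $\mathcal W_{b-1}$ instead.

\smallskip
\emph{Step 1: many centers are reported.} Fix a center $k$, and for the moment draw $H_k$ from $\mathcal W_{b-1}$. Let $u$ be a unit vector in its kernel. With high probability $|u(k)|\ge1/b$ and $k$ belongs to no pair of $\cM$. The vector $\phi=\eta D^{-1}u/u(k)$ then satisfies
\begin{equation}\label{eq:planted}
\phi(k)=1,\qquad\|\phi\|_k\le\frac\eta{\sigma_b|u(k)|}\le1,\qquad HD\phi=0,
\end{equation}
and $A\phi=0$. So the algorithm reports $k$ with probability at least $2/3-o(1)$.

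Given everything except $H_k$, a product with $A$ can be computed from two products with $H_k$. For $t=2T$ the bound in Lemma~\ref{lem:wishart} is less than $0.04$. Hence $\PP(k\in S)\ge0.6$ for every center $k$ under the original law of \eqref{eq:hard}. It follows that $|S\cap\cK|\ge K/10$ with probability at least $5/9$.

\smallskip
\emph{Step 2: coupled centers must not be reported.} Let $\{k,l\}\in\cM$ and let $v$ be localized at $k$. Then $|v(l)|\le\sigma_b=o(1)$ and $\|v\|\le2\kappa$. On the events above, for $|\lambda|\le1$,
$$\big((A-\lambda)v\big)(l)=\tfrac14\big(v(l)-1\big)-\lambda v(l)+o(1)=-\tfrac14+o(1).$$
So $k\notin S_\eps(A)$. Since $5/9+2/3-1=2/9$, Step 1 and the correctness of the algorithm give
\begin{equation}\label{eq:event}
\PP\big(|S\cap\cK|\ge K/10\text{ and no pair of $\cM$ meets }S\big)\ge2/9-o(1).
\end{equation}
The remaining steps show that this probability is $o(1)$.

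\smallskip
\emph{Step 3: a change of variables.} Let $h_k=H_k^{-1}e_k/(2\eta\sqrt\gamma)$, which is supported on $B_k$. Then $\sqrt\gamma\,DHh_k=e_k/2$, and therefore
$$A=\gamma\,DHZHD,\qquad Z=W+\sum_{\{k,l\}\in\cM}(h_k-h_l)(h_k-h_l)^\top.$$
Put $Q=b^2/(\eta\sqrt\gamma)$. By \eqref{G4}, $\|H_k^{-1}\|\le b^2$ with probability $1-O(b^{-1/2})$. So with high probability $\|h_k\|\le Q$ for all but $K/100$ centers. Lemma~\ref{lem:profile} gives $b^3\le Q\le(\log n)^5n^{3/m_*}$, and
\begin{equation}\label{eq:cells}
T\log(5Q^3)\le\frac{m_*}{1000}\Big(16\log\log n+\frac{9\log n}{m_*}\Big)\le\frac{57}{1000}\log n\le\frac18\log K .
\end{equation}

Fix such an $H$ and the internal randomness of the algorithm. Each product with $A$ is now computed from one product with $Z$. After orthogonalizing, we have a deterministic algorithm, the same for all $\cM$, that multiplies $Z$ by $T$ orthonormal vectors $V$. Its output $S$ is a function of the transcript. Let $P_\cM$ be the law of the transcript given $\cM$. The matrix $WV$ is determined by $\cM$ and the transcript. Let $\mathcal E_\cM$ be the set of transcripts for which the event in \eqref{eq:event} holds and $\|WV\|\le3$.

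\smallskip
\emph{Step 4: many pairs could be coupled without being noticed.} Consider a transcript in $\mathcal E_\cM$. Call a center $k$ \emph{regular} if $\|h_k\|\le Q$ and the rows of $V$ and $WV$ in $B_k$ have total squared norm at most $1000T/K$. Since $\|V\|_F^2+\|WV\|_F^2\le10T$, all but $K/50$ centers are regular. So $S$ contains at least $K/20$ regular centers. Each of them satisfies
$$\|V^\top h_k\|\le r,\qquad\|V^\top Wh_k\|\le r,\qquad\text{where }r=Q\sqrt{1000T/K}.$$
Call a pair $\{k,l\}$ of regular centers in $S$ \emph{hidden} if $\|V^\top(h_k-h_l)\|\le r/Q^3$. The ball of radius $r$ in $\R^T$ can be divided into at most $(5Q^3)^T$ sets of diameter at most $r/Q^3$. By \eqref{eq:cells} and the Cauchy--Schwarz inequality, there are at least $cK^{15/8}$ hidden pairs.

Let $p=\{k,l\}$ be hidden. Then $p\notin\cM$, and adding $p$ to $\cM$ adds $M=aa^\top$ to $Z$, where $a=h_k-h_l$ and $\|a\|^2\le2Q^2$. We have
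\begin{align*}
|\langle\Pi M,W\rangle|&=\big|2\langle V^\top a,V^\top Wa\rangle-\langle V^\top a,(V^\top WV)V^\top a\rangle\big|\le7r^2/Q^3,\\
\|\Pi M\|_F^2&=\|a\|^4-\big(\|a\|^2-\|V^\top a\|^2\big)^2\le2\|a\|^2\|V^\top a\|^2\le4r^2/Q^4.
\end{align*}
Since $Nr^2=1000\,bTQ^2\le3b^2Q^2$, the exponent in Lemma~\ref{lem:goe} is at least $-15b^2/Q\ge-15/b$. Thus
\begin{equation}\label{eq:ratio}
\frac{dP_{\cM\cup\{p\}}}{dP_\cM}\ge\frac12\quad\text{at every transcript in $\mathcal E_\cM$ for which $p$ is hidden.}
\end{equation}

\smallskip
\emph{Step 5: double counting.} Let $\pi$ be the law of $\cM$. For $p\notin\cM$ we have $\pi(\cM\cup\{p\})\ge q\,\pi(\cM)$. If a hidden pair is added to $\cM$ and the transcript is kept, it becomes the only pair that meets $S$. By Step 4 and \eqref{eq:ratio},
\begin{align*}
cK^{15/8}\sum_\cM\pi(\cM)P_\cM(\mathcal E_\cM)
&\le\sum_\cM\sum_{p\notin\cM}\pi(\cM)\,P_\cM(\mathcal E_\cM,\ p\text{ is hidden})\\
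&\le\frac2q\sum_{\cM'}\pi(\cM')\sum_{p\in\cM'}P_{\cM'}(\text{in $\cM'$, exactly $p$ meets }S)\\
&\le\frac2q .
\end{align*}
The last step holds because, for fixed $\cM'$, the events are disjoint. Hence $\sum_\cM\pi(\cM)P_\cM(\mathcal E_\cM)\le CK^{-1/8}$. Average over $H$ and the internal randomness, and add the probabilities that $H$ is exceptional or that $\|W\|>3$. The event in \eqref{eq:event} then has probability $o(1)$, a contradiction.
\end{proof}

\subsection{The dependence on the accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Upper bound.} For large $n$, the logarithm of the second term in \eqref{eq:fail} is at most
$$\log n-c_d'\,m^{1+1/d}/\xi+m\log(1/\eps)+m\log\log n .$$
Let $m$ be the quantity in the theorem times a large constant depending on $d$, rounded up. For $n\ge n_0$, the term $c_d'm^{1+1/d}/\xi$ exceeds each of $6\log n$, $3m\log(1/\eps)$ and $3m\log\log n$. So \eqref{eq:fail} is at most $3/n$.

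\smallskip
\emph{Lower bound.} An algorithm with accuracy $\eps$ also has accuracy $1/5$. Hence Theorem~\ref{thm:main}(iii) and \eqref{eq:mexp} give the first term. For any fixed $\eps_0=\eps_0(d,\xi,\kappa_0)$, this term dominates when $\eps\ge\eps_0$ and $n$ is large. So assume $\eps<\eps_0$, and let
$$b=\Big\lfloor\Big(\frac{\xi\log(1/\eps)}{2C_d}\Big)^d\Big\rfloor.$$
If $\eps_0$ is small, then $b$ is large and $\sigma_b\ge\sqrt\eps\ge11b^4\eps$. Fix a site $k$, and let $F$ consist of the $b$ sites farthest from it. For large $n$, the set $F$ is disjoint from $B_k$, and $w(j,k)\le n^{-100}\le\eps$ for $j\in F$. Let $D$ be diagonal on $\R^{B_k}$, with entry $\eta=\sigma_b/b$ at $k$ and $1$ elsewhere. Identify $\R^F$ with $\R^{B_k}$, and put
$$A=\frac1{5b}\begin{pmatrix}0&DH\\ HD&0\end{pmatrix}\ \text{ on }\R^{B_k}\oplus\R^F,$$
extended by zero, where $H\sim\mathcal W_{b-1}$ or $H\sim\mathcal W_b$.

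The following statements hold with probability tending to $1$ as $b\to\infty$. In both cases $\|A\|\le1$, by \eqref{G1}. In the first case $k\in S_0(A)$, as in \eqref{eq:planted}. In the second case $\|H^{-1}\|\le b^2$. Then, for $v$ localized at $k$ and $|\lambda|\le1$, the $F$-component of $(A-\lambda)v$ has norm at least
$$\frac\eta{5b^3}-\eps=\frac{\sigma_b}{5b^4}-\eps>\eps,$$
so $k\notin S_\eps(A)$. The probabilities that a correct algorithm reports $k$ in the two cases therefore differ by at least $1/4$. A product with $A$ costs two products with $H$. By Lemma~\ref{lem:wishart}, the algorithm makes more than $b/500$ products.
\end{proof}

\appendix

\section{Adaptive Queries to Gaussian Matrices}

The conditional decomposition in the first proof is that of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}; see also \cite{SWYZ} for the hardness of testing rank. The second proof is a form of the conditioning argument in \cite{SAR}.

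\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
We may assume that the algorithm is deterministic and that its queries $x_1,\dots,x_t$ are orthonormal. Let $H\sim\mathcal W_p$. We claim that after $s$ queries we can reveal vectors $c_1,\dots,c_s$ such that
$$H=\sum_{i\le s}c_ic_i^\top+G_s^\top G_s,$$
where, given these vectors, $G_s$ has $p-s$ independent standard Gaussian rows in $\{x_1,\dots,x_s\}^\perp$. In particular the revealed vectors determine the first $s$ answers, and hence $x_{s+1}$.

The claim holds for $s=0$. Given it for $s$, the vector $g=G_sx_{s+1}$ is standard Gaussian in $\R^{p-s}$ and is independent of the restriction of $G_s$ to $x_{s+1}^\perp$. Multiply $G_s$ on the left by an orthogonal matrix, depending only on $g$, that maps $g$ to $\|g\|e_1$. The first row becomes $c_{s+1}=\|g\|x_{s+1}+z_{s+1}$, where $z_{s+1}$ is standard Gaussian in $\{x_1,\dots,x_{s+1}\}^\perp$. The other rows form $G_{s+1}$. This proves the claim.

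For $p=b$ and $p=b-1$, the transcript is therefore the same function of independent variables $\chi_p,\dots,\chi_{p-t+1}$ and of Gaussian vectors whose law does not depend on $p$. The density of $\chi_a$ with respect to $\chi_{a-1}$ is $x/\mathbb E\chi_{a-1}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\chi_{a-1}\le1$, so this density has second moment at most $(a-1)/(a-2)$. The product over $b-t<a\le b$ equals $1+t/(b-t-1)$. The Cauchy--Schwarz inequality now gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goe}]
Give the symmetric matrices the Frobenius inner product. Then $W$ is an isotropic Gaussian vector with variance $2/N$ in each direction. Let $\Pi_s$ be defined like $\Pi$, from the first $s$ queries. These maps are orthogonal projections with increasing ranges. For $Z=B+W$, the first $s$ answers are equivalent to $\Pi_sW$, and they determine $\Pi_{s+1}$. By induction, given the transcript, $W-\Pi W$ is an isotropic Gaussian vector with the same variance in the kernel of $\Pi$.

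The density of the law of $B+M+W$ with respect to that of $B+W$, at $Z$, is
$$\exp\Big(\frac N2\langle M,Z-B\rangle-\frac N4\|M\|_F^2\Big).$$
It splits into a factor for $\Pi M$ and a factor for $M-\Pi M$. The first is a function of the transcript, and the second has conditional expectation $1$.
\end{proof}

\end{document}
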